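\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\W{{\cal W}}
\def\T{{\cal T}}
\newcommand{\qed}{\quad\hbox{\vrule width 4pt height 6pt depth 1.5pt}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{On Approximating Sparse Singular Values and Restricted Isometry
Constants of Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well the largest sparse singular value of an
arbitrary real $n\times n$ matrix can be approximated in polynomial
time. The best known worst-case ratio is of order $n^{1/3}$ and comes
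from truncating rows, columns and singular vectors. We break this
barrier. For every fixed $\epsilon>0$, a deterministic polynomial-time
algorithm attains the ratio $O(n^{2/7+\epsilon})$ for all pairs of
sparsity levels. The matrix need not be symmetric, positive
semidefinite or nonnegative. The same ratio follows for the restricted
isometry constants and the restricted orthogonality constants of an
arbitrary measurement matrix. The proof combines a trace inequality
with a density increment argument, and uses no Gram factorization of
the input.
\end{abstract}

\section{Introduction}

Many questions in high dimensional data analysis ask for a small set
of rows and a small set of columns of a matrix that interact strongly.
Sparse canonical correlation analysis in its diagonal form \cite{WTH}
and biclustering \cite{LSHM} are two examples. Checking whether a given
matrix is suitable for compressed sensing \cite{CanTao05} is a third.

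Let $B\in\R^{n\times n}$ and let $1\le k_1,k_2\le n$ be integers. The
common problem is to compute the {\it sparse singular value}
\begin{equation}\label{eq:ssv}
\sigma_{k_1,k_2}(B)=\max\big\{x^TBy:\ \|x\|_2=\|y\|_2=1,\
\|x\|_0\le k_1,\ \|y\|_0\le k_2\big\}.
\end{equation}
Equivalently, we seek the largest spectral norm of a $k_1\times k_2$
submatrix. Rectangular matrices are covered by padding with zeros. The
problem is NP-hard, so one asks for an algorithm with a good {\it
ratio} $\rho$, that is, one which always returns a feasible pair of
value at least $\sigma_{k_1,k_2}(B)/\rho$.

Two simple methods are available. Truncating the rows and columns of
$B$ gives the ratio $\sqrt{\min(k_1,k_2)}$. Truncating a leading
singular vector gives the ratio $n/\sqrt{k_1k_2}$. The better of the
two never exceeds $n^{1/3}$, and both equal $n^{1/3}$ when
$k_1=k_2=n^{2/3}$. This was shown by Chan, Papailiopoulos and
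Rubinstein \cite{CPR} for sparse PCA, where $B$ is positive
semidefinite and $k_1=k_2$, and by Li and Xie \cite{LiXie} for general
matrices. It was asked in \cite{CPR} whether the exponent $1/3$ can be
lowered, as it was for the densest $k$-subgraph problem by Bhaskara et
al.\ \cite{BCCFV}. To our knowledge, no smaller exponent has been
obtained for (\ref{eq:ssv}).

The general problem is the one needed in compressed sensing. The
restricted isometry constants of a measurement matrix $\Phi$ are
governed by the indefinite matrix $\Phi^T\Phi-I$. They are hard to
compute \cite{TP}, and there is also evidence that they are hard to
approximate \cite{KZ,NW,Weed,THZ}. On the algorithmic side,
Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} gave strong
certificates for one-sided sparse singular values of {\it random}
matrices. Hopkins and Tiegel \cite{HT} recently improved the worst-case
ratio for the related $2\to q$ norms. In both works one of the two
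vectors ranges over a whole Euclidean sphere, whereas in
(\ref{eq:ssv}) both are constrained.

We show that the exponent $1/3$ can be lowered for all matrices. For
each fixed $\epsilon>0$ our algorithm runs in polynomial time and has
ratio of order
\[
\min\Big\{\sqrt{\min(k_1,k_2)},\ \ \frac{n}{\sqrt{k_1k_2}},\ \
n^{\epsilon}\,(n^2k_1k_2)^{1/12}\Big\}\ \le\ n^{2/7+\epsilon}.
\]
The third term is new. When $k_1=k_2=n^{\alpha}$ it gives a polynomial
improvement for every $\alpha\in(1/2,5/7)$. We do not determine the
optimal exponent; under the planted clique conjecture it is at least
$1/4$.

The algorithm builds a tensor from weighted closed walks through $B$,
restricts $B$ to the rows or columns on which the slices of this tensor
are largest, and repeats a bounded number of times. If the optimum is
far above the best value found, then one of these restrictions holds an
unusually large part of the optimal support. This can happen only a
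bounded number of times. The scheme of guessing a few indices and then
restricting follows \cite{BCCFV}, where the matrix is nonnegative and
no cancellation occurs. High Schatten norms are used to control sparse
singular values in \cite{DHPT}.

Section \ref{sec:prelim} fixes notation and records three elementary
inequalities. The algorithm and the main theorem are stated in Section
\ref{sec:alg}. Section \ref{sec:window} proves the trace inequality, and
Section \ref{sec:increment} uses it to prove the theorem. Restricted
isometry and orthogonality constants are treated in Section
\ref{sec:rip}. One proof is deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

We assume $n\ge2$ and write
\[
[n]=\{1,\dots,n\},\qquad \Lambda=1+\ln n .
\]
A vector is {\it $k$-sparse} if it has at most $k$ nonzero entries. The
vector $u_{\max(k)}$ keeps the $k$ entries of $u$ of largest absolute
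value and is zero elsewhere. Ties are always broken by index. The vector
$u_A$ keeps the entries indexed by $A$ and is zero elsewhere. A {\it
sign vector} has entries in $\{0,1,-1\}$.

The submatrix of $B$ with rows in $U$ and columns in $V$ is $B_{U,V}$.
A vector indexed by a subset of $[n]$ is identified with its extension
by zeros. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for
the Euclidean norm of a matrix or tensor, and $\circ$ for the entrywise
product.

All feasible pairs will be produced by one operation. To {\it probe} a
vector $u\in\R^n$ {\it on the right}, split its support into
$\lceil\|u\|_0/k_2\rceil$ sets of size at most $k_2$, and let
$u_1,u_2,\dots$ be the corresponding pieces of $u$. For each piece with
$Bu_j\ne0$, record the feasible pair obtained by normalizing
$(Bu_j)_{\max(k_1)}$ and $u_j$. Its value is
$\|(Bu_j)_{\max(k_1)}\|_2/\|u_j\|_2$. Probing {\it on the left} is the
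same operation with $B^T$ in place of $B$ and with $k_1,k_2$ exchanged.

The first inequality is an algorithmic form of the square root bound of
Cai, Xu and Zhang \cite[Proposition 2.1]{CXZ} for restricted
orthogonality constants.

\begin{prop}\label{prop:probe}
If all pairs recorded by probing $u$ on the right have value at most
$v$, then
\[
\|(Bu)_{\max(k_1)}\|_2\le v\sqrt{\lceil\|u\|_0/k_2\rceil}\;\|u\|_2 .
\]
The analogous statement holds on the left.
\end{prop}

\pf{Proposition \ref{prop:probe}}
The map $w\mapsto\|w_{\max(k_1)}\|_2$ is a norm, so the left side is at
most $v\sum_j\|u_j\|_2$. Since the pieces have disjoint supports, the
Cauchy--Schwarz inequality gives the claim. \qed

\medskip
The second inequality controls a matrix with reweighted rows by the
largest weights alone.

\begin{prop}\label{prop:weights}
Let $C$ be a matrix, let $q$ be a vector indexed by its rows, and let
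$I$ index the $k$ entries of $q$ of largest absolute value (all entries,
if there are fewer than $k$). Let $C_I$ consist of the rows in $I$. Then
\[
\|\diag(q)\,C\|^2\le\|q_{\max(k)}\|_2^2
\Big(\|C_I\|^2+\frac{\|C\|^2}{k}\Big).
\]
\end{prop}

\pf{Proposition \ref{prop:weights}}
We have $q_a^2\le\|q_{\max(k)}\|_2^2$ for $a\in I$ and
$q_a^2\le\|q_{\max(k)}\|_2^2/k$ for $a\notin I$. Insert these bounds in
$\|\diag(q)Cu\|_2^2=\sum_aq_a^2(Cu)_a^2$. \qed

\medskip
The third inequality concerns a real tensor $G$ indexed by
$\Omega_1\times\cdots\times\Omega_N$, where $\Omega_t\subset[n]$. For a
position $t$ and a prefix $(i_1,\dots,i_{t-1})$, consider the function
\begin{equation}\label{eq:slice}
\phi(i)=\|G(i_1,\dots,i_{t-1},i,\,\cdot\,,\dots,\,\cdot\,)\|_F,
\qquad i\in\Omega_t .
\end{equation}
For $1\le h\le|\Omega_t|$, the set of the $h$ indices at which $\phi$ is
largest is called a {\it leading set of $G$ at position $t$}. Over all
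positions and prefixes there are at most $Nn^N$ leading sets.

\begin{prop}\label{prop:leading}
Let $S_t\subset\Omega_t$ and $\beta_t\ge0$ for $1\le t\le N$. Suppose
that $|A\cap S_t|\le\beta_t\sqrt{|A|}$ for every $t$ and every leading
set $A$ at position $t$. Then
\[
\sum_{i_1\in S_1}\cdots\sum_{i_N\in S_N}|G(i_1,\dots,i_N)|
\le\Lambda^{N/2}\beta_1\cdots\beta_N\,\|G\|_F .
\]
\end{prop}

Proposition \ref{prop:leading} is proved in the Appendix.

\section{Approximation of Sparse Singular Values}\label{sec:alg}

Fix an integer $r\ge1$. A {\it window} is a pair $(U,V)$ of nonempty
subsets of $[n]$. For a given window write
\[
C=B_{U,V},\qquad Q=CC^T,\qquad P=C^TC .
\]
Let $c_i$ be row $i$ and $c^j$ be column $j$ of $C$. For $a\in U$, let
$I_a$ index the $\min(k_1,|U|)$ entries of largest absolute value in
column $a$ of $Q$. For $b\in V$, define $J_b$ in the same way from
column $b$ of $P$, using $k_2$.

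The {\it walk tensor} of the window has $2r$ positions
$i_1,i_1',\dots,i_r,i_r'$ indexed by $U$ and $2r$ positions
$j_1,j_1',\dots,j_r,j_r'$ indexed by $V$. Its entries are
\begin{equation}\label{eq:G}
G(i_1,i_1',\dots,j_r,j_r')=\tr\prod_{t=1}^r
\Big(\diag(c^{j_t}\circ c^{j_t'})\;C\;
\diag(c_{i_t}\circ c_{i_t'})\;C^T\Big).
\end{equation}
Its leading sets at the first $2r$ positions are the {\it row
candidates} of the window. Those at the last $2r$ positions are the
{\it column candidates}.

Let $\W_0=\{([n],[n])\}$. For $t\ge0$, let $\W_{t+1}$ consist of all
windows $(A,V)$ and $(U,A')$ such that $(U,V)\in\W_t$, $A$ is a row
candidate of $(U,V)$, and $A'$ is a column candidate of $(U,V)$.

\medskip\noindent{\bf Algorithm.}
\begin{enumerate}
\item Probe every standard basis vector on both sides.
\item For each window $(U,V)$ in $\W_0\cup\cdots\cup\W_r$, probe on the
right all rows of $C$, a leading right singular vector of $C$, and a
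leading right singular vector of each $B_{I_a,V}$. Probe on the left all
columns of $C$ and a leading left singular vector of each $B_{U,J_b}$.
\item For each row candidate $A$ of these windows with $|A|\le k_1$,
probe on the left all columns of $B_{A,[n]}$. For each column candidate
$A'$ with $|A'|\le k_2$, probe on the right all rows of $B_{[n],A'}$.
\item Return the recorded pair of largest value.
\end{enumerate}

Each window has at most $4rn^{4r}$ candidates. The algorithm therefore
uses $n^{O(r^2)}$ arithmetic operations and singular vector
computations. We treat singular vectors as exact. Unit vectors attaining
half of the spectral norm would do as well and would change only the
absolute constants.

\begin{thm}\label{thm:main}
Let $B\in\R^{n\times n}$ be nonzero, let $1\le k_1,k_2\le n$, and let
$v$ be the value of the returned pair. Then
\begin{equation}\label{eq:main}
\frac{\sigma_{k_1,k_2}(B)}{v}\le\min\Big\{\sqrt{\min(k_1,k_2)},\ \
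\frac{2n}{\sqrt{k_1k_2}},\ \
12\cdot4^r\Lambda^3n^{1/r}(n^2k_1k_2)^{1/12}\Big\}.
\end{equation}
In particular, for every $\epsilon\in(0,1)$ there is a deterministic
algorithm with running time $n^{O(1/\epsilon^2)}$ and ratio
$C_\epsilon n^{2/7+\epsilon}$, where $C_\epsilon$ depends only on
$\epsilon$.
\end{thm}

The proof occupies the next two sections. Step 1 ensures that $v>0$.
Multiplying $B$ by a positive number changes neither the windows nor the
recorded pairs. In Sections \ref{sec:window} and \ref{sec:increment} we
therefore assume that
\[
v=1,\qquad\mbox{and write}\qquad\sigma=\sigma_{k_1,k_2}(B).
\]

\section{The Trace Inequality in a Window}\label{sec:window}

Fix a window $(U,V)\in\W_0\cup\cdots\cup\W_r$ and put
\[
\nu_1=\lceil|U|/k_1\rceil,\qquad\nu_2=\lceil|V|/k_2\rceil .
\]
We first collect what the probes in Step 2 say about $C$. Let $Q_a$ and
$P_b$ denote the columns of $Q$ and $P$.

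\begin{lemma}\label{lem:window}
We have $\|C\|^2\le\nu_1\nu_2$. If $k_1,k_2\ge\sqrt n$, then for all
$a\in U$ and $b\in V$,
\[
\|\diag(Q_a)\,C\|^2\le3\nu_2^3,\qquad\|C\diag(P_b)\|^2\le3\nu_1^3 .
\]
\end{lemma}

\pf{Lemma \ref{lem:window}}
Every vector $u$ probed on the right for this window in Step 2 is
supported in $V$. By Proposition \ref{prop:probe},
\begin{equation}\label{eq:right}
\|(Cu)_{\max(k_1)}\|_2\le\sqrt{\nu_2}\,\|u\|_2 .
\end{equation}
The set $U$ is a union of $\nu_1$ sets of size at most $k_1$, so
$\|Cu\|_2^2\le\nu_1\nu_2\|u\|_2^2$. Taking $u$ to be the leading right
singular vector of $C$ proves the first claim.

Taking $u$ in (\ref{eq:right}) to be the leading right singular vector
of $B_{I_a,V}$ gives $\|B_{I_a,V}\|^2\le\nu_2$. Now take $u=c_a$, so
that $Cu=Q_a$. Then
\[
\|c_a\|_2^2=Q_{aa}\le\|(Q_a)_{\max(k_1)}\|_2\le\sqrt{\nu_2}\,\|c_a\|_2 .
\]
Hence $\|c_a\|_2\le\sqrt{\nu_2}$ and $\|(Q_a)_{\max(k_1)}\|_2\le\nu_2$.
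Proposition \ref{prop:weights} yields
\[
\|\diag(Q_a)\,C\|^2\le\nu_2^2\Big(\nu_2+\frac{\nu_1\nu_2}{k_1}\Big)
\le3\nu_2^3,
\]
because $\nu_1/k_1\le2n/k_1^2\le2$. The bound for $C\diag(P_b)$ follows
in the same way from the left probes and from $\|C\|^2\le\nu_1\nu_2$.
\qed

\begin{lemma}\label{lem:frob}
If $k_1,k_2\ge\sqrt n$, then the walk tensor satisfies
\[
\|G\|_F\le n\,\big(3(\nu_1\nu_2)^{3/2}\big)^r .
\]
\end{lemma}

\pf{Lemma \ref{lem:frob}}
With the convention $a_{r+1}=a_1$, the trace in (\ref{eq:G}) equals
\[
\sum_{a\in U^r}\ \sum_{b\in V^r}\ \prod_{t=1}^r
C_{a_tj_t}C_{a_tj_t'}\,C_{a_tb_t}\,C_{i_tb_t}C_{i_t'b_t}\,C_{a_{t+1}b_t}.
\]
Square this expression, denoting the summation indices in the second
factor by $a',b'$, and sum over all $4r$ indices of $G$. Summing over
$j_t$ and $j_t'$ produces $Q_{a_ta_t'}^2$, and summing over $i_t$ and
$i_t'$ produces $P_{b_tb_t'}^2$. Thus
\[
\|G\|_F^2=\sum_{a,a',b,b'}\ \prod_{t=1}^r
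Q_{a_ta_t'}^2\,C_{a_tb_t}C_{a_t'b_t'}\,P_{b_tb_t'}^2\,
C_{a_{t+1}b_t}C_{a_{t+1}'b_t'}=\tr\big((\T\T^T)^r\big),
\]
where $\T:\R^{V\times V}\to\R^{U\times U}$ is the linear map
\[
\T(Y)=Q\circ\big(C(P\circ Y)C^T\big).
\]
In particular $\|G\|_F^2\le n^2\|\T\|^{2r}$.

To bound $\|\T\|$, move one copy of $C$ to each side:
\[
\langle X,\T(Y)\rangle=\big\langle C^T(Q\circ X),\ (P\circ Y)C^T\big\rangle .
\]
Column $a$ of $C^T(Q\circ X)$ is $C^T\diag(Q_a)$ times column $a$ of
$X$. Row $b$ of $(P\circ Y)C^T$ is row $b$ of $Y$ times
$\diag(P_b)C^T$. By Lemma \ref{lem:window},
\[
\|C^T(Q\circ X)\|_F^2\le3\nu_2^3\|X\|_F^2,\qquad
\|(P\circ Y)C^T\|_F^2\le3\nu_1^3\|Y\|_F^2 .
\]
Therefore $\|\T\|\le3(\nu_1\nu_2)^{3/2}$. \qed

\medskip
The next result says that a block on which $B$ has a large signed
average must overlap heavily with some candidate.

\begin{prop}\label{prop:trace}
Let $k_1,k_2\ge\sqrt n$. Let $x,y$ be sign vectors with supports
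$S\subset U$ and $T\subset V$. Let $d,m_1,m_2>0$ satisfy $|S|\le m_1$,
$|T|\le m_2$ and
\begin{equation}\label{eq:core}
x^TBy\ge\frac{dm_1m_2}2,\qquad
\min_{i\in S}x_i(By)_i\ge\frac{dm_2}4,\qquad
\min_{j\in T}y_j(B^Tx)_j\ge\frac{dm_1}4 .
\end{equation}
Suppose that $|A\cap S|\le\beta_1\sqrt{|A|}$ for every row candidate
$A$, and $|A'\cap T|\le\beta_2\sqrt{|A'|}$ for every column candidate
$A'$. Then
\[
d^6(m_1m_2)^3\le2^{12}\,n^{1/r}\Lambda^2\beta_1^2\beta_2^2\,
(\nu_1\nu_2)^{3/2}.
\]
\end{prop}

\pf{Proposition \ref{prop:trace}}
Put $H=\diag(Cy)\,C\,\diag(C^Tx)$. Contract the first $2r$ positions of
$G$ with $x$ and the last $2r$ positions with $y$. By (\ref{eq:G}), the
result is
\[
\tr\Big(\big(\diag(Cy)^2\,C\,\diag(C^Tx)^2\,C^T\big)^r\Big)
=\tr\big((HH^T)^r\big)\ge\|H\|^{2r}.
\]
This lower bound holds whatever the signs of the entries of $B$ are.
Since $x$ and $y$ are sign vectors, the contraction is at most the sum
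of $|G|$ over $S^{2r}\times T^{2r}$. Applying Proposition
\ref{prop:leading} and Lemma \ref{lem:frob}, and taking $r$-th roots, we
get
\begin{equation}\label{eq:Hupper}
\|H\|^2\le3\,n^{1/r}\Lambda^2\beta_1^2\beta_2^2\,(\nu_1\nu_2)^{3/2}.
\end{equation}

For a lower bound on $\|H\|$, define $f_i=x_i/(Cy)_i$ for $i\in S$ and
$g_j=y_j/(C^Tx)_j$ for $j\in T$, with zeros elsewhere. Then
$f^THg=x^TBy$, and (\ref{eq:core}) gives
\[
\|f\|_2\le\frac{4\sqrt{m_1}}{dm_2},\qquad
\|g\|_2\le\frac{4\sqrt{m_2}}{dm_1}.
\]
Hence $\|H\|\ge d^3(m_1m_2)^{3/2}/32$. Combining this with
(\ref{eq:Hupper}) and using $3\cdot32^2\le2^{12}$ completes the proof.
\qed

\section{The Density Increment}\label{sec:increment}

Let $(x^*,y^*)$ attain the maximum in (\ref{eq:ssv}), and define
\[
S^*=\Big\{i:(x_i^*)^2\ge\frac1{16k_1}\Big\},\qquad
T^*=\Big\{j:(y_j^*)^2\ge\frac1{16k_2}\Big\}.
\]
A standard layer decomposition replaces the optimum by sign vectors.

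\begin{lemma}\label{lem:flat}
There are nonzero sign vectors $x,y$, supported in $S^*$ and $T^*$
respectively, such that
\[
x^TBy\ge\frac{\sigma}{2\Lambda^2}\,\|x\|_2\|y\|_2 .
\]
\end{lemma}

\pf{Lemma \ref{lem:flat}}
The vectors $x^*-x^*_{S^*}$ and $y^*-y^*_{T^*}$ are $k_1$-sparse and
$k_2$-sparse, and each has norm at most $1/4$. Therefore
\[
(x^*_{S^*})^TBy^*_{T^*}\ge\sigma-\frac\sigma4-\frac\sigma4=\frac\sigma2 .
\]
For $0<s<1$, let $x^{(s)}$ have entries $\sgn(x^*_i)$ on
$\{i\in S^*:|x^*_i|>s\}$ and zeros elsewhere. Then
$x^*_{S^*}=\int_0^1x^{(s)}ds$, and
\[
\int_0^1\|x^{(s)}\|_2\,ds\le\int_0^1\min(\sqrt{k_1},1/s)\,ds\le\Lambda .
\]
Decompose $y^*_{T^*}$ in the same way. If the asserted inequality failed
for all pairs of nonzero layers, integration would give
$(x^*_{S^*})^TBy^*_{T^*}<\sigma/2$. \qed

\medskip
Shrinking $U$ helps only while $|U|\ge k_1$, since $\nu_1$ cannot fall
below one. Small candidates therefore need a separate argument, which
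uses Step 3 and the original optimum.

\begin{lemma}\label{lem:small}
Suppose $\sigma\ge4n^{1/4}$. Let $A$ be a row candidate of a window in
$\W_0\cup\cdots\cup\W_r$, with $|A|\le k_1$. Then
\[
|A\cap S^*|\le\frac{k_1}{\sqrt n}\sqrt{|A|}.
\]
The same holds for column candidates, with $k_2$ and $T^*$.
\end{lemma}

\pf{Lemma \ref{lem:small}}
Let $J=\supp(y^*)$ and $E=B_{A,J}$. By optimality,
$(By^*)_i=\sigma x_i^*$ on the support of $x^*$. Thus
\[
\frac{\sigma^2|A\cap S^*|}{16k_1}\le\|Ey^*\|_2^2\le\|E^TE\|_F .
\]
Each column $u$ of $E$ is $k_1$-sparse and was probed on the left in
Step 3. Since $|J|\le k_2$, Proposition \ref{prop:probe} gives
$\|E^Tu\|_2\le\|u\|_2$. Summing squares over the columns, we find
$\|E^TE\|_F\le\|E\|_F$. By Step 1, every row of $E$ has norm at most
one, so $\|E\|_F\le\sqrt{|A|}$. The claim follows from
$\sigma^2\ge16\sqrt n$. The argument for columns is symmetric. \qed

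\pf{Theorem \ref{thm:main}}
By Step 1, $|(By^*)_i|\le1$ and $|(B^Tx^*)_j|\le1$ for all $i,j$. Hence
\[
\sigma\le\min(\|x^*\|_1,\|y^*\|_1)\le\sqrt{\min(k_1,k_2)}.
\]
Lemma \ref{lem:window} for the window $([n],[n])$ gives
$\sigma\le\|B\|\le2n/\sqrt{k_1k_2}$. These are the two known bounds
\cite{CPR,LiXie}, up to a constant factor.

We turn to the third bound. If $\sigma<4n^{1/4}$, then
$\sigma\le(k_1k_2)^{1/4}$ implies
\[
\sigma=\sigma^{2/3}\sigma^{1/3}\le4^{2/3}(n^2k_1k_2)^{1/12},
\]
which suffices. So assume $\sigma\ge4n^{1/4}$. Then
$k_1,k_2\ge\sigma^2\ge\sqrt n$. Put $L=n^{1/r}$.

Let $s_1\le k_1$ and $s_2\le k_2$ be the support sizes of the vectors in
Lemma \ref{lem:flat}, and set
\[
d_t=\frac{4^{-t}\sigma}{2\Lambda^2\sqrt{s_1s_2}},\qquad t=0,1,2,\dots
\]
A {\it state at time $t$} consists of a window $(U,V)\in\W_t$, sign
vectors $x,y$ supported in $U\cap S^*$ and $V\cap T^*$, and positive
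numbers $m_1,m_2,\tau_1,\tau_2$. Writing $n_1=|U|$ and $n_2=|V|$, we
require
\begin{equation}\label{eq:inv1}
\|x\|_0\le m_1,\qquad\|y\|_0\le m_2,\qquad x^TBy\ge d_tm_1m_2,
\end{equation}
and, for $a=1,2$,
\begin{equation}\label{eq:inv2}
n_a\ge k_a,\qquad\frac{k_a}{\sqrt n}\le\tau_a\le\sqrt n,\qquad
\frac{\tau_a^2\,n_a^{3/2}}{m_a^3}\le\frac{k_a^2\sqrt n}{s_a^3}.
\end{equation}
At time $0$ we take $U=V=[n]$, the vectors of Lemma \ref{lem:flat},
$m_a=s_a$ and $\tau_a=k_a/\sqrt n$. Given a state at time $t<r$, we
perform two steps.

\medskip\noindent{\it Pruning.}
As long as some $i\in\supp(x)$ has $x_i(By)_i<d_tm_2/4$, or some
$j\in\supp(y)$ has $y_j(B^Tx)_j<d_tm_1/4$, set that entry to zero. Each
deletion lowers $x^TBy$ by less than the corresponding threshold. The
total loss is at most $d_tm_1m_2/2$. The pruned vectors, still denoted
by $x,y$, thus satisfy (\ref{eq:core}) with $d=d_t$. Let $S,T$ be their
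supports.

\medskip\noindent{\it Restriction.}
We stop if
\begin{equation}\label{eq:stop}
|A\cap S|\le L\tau_1\sqrt{|A|}\qquad\mbox{and}\qquad
|A'\cap T|\le L\tau_2\sqrt{|A'|}
\end{equation}
for all row candidates $A$ and column candidates $A'$ of $(U,V)$.
Otherwise, suppose that a row candidate $A$ violates (\ref{eq:stop});
the case of a column candidate is symmetric. Since $S\subset S^*$ and
$L\tau_1\ge k_1/\sqrt n$, Lemma \ref{lem:small} shows that $|A|>k_1$.
Replace $U,x,m_1,\tau_1$ by
\[
U'=A,\qquad x'=x_A,\qquad m_1'=|A\cap S|,\qquad
\tau_1'=\frac{|A\cap S|}{\sqrt{|A|}},
\]
and keep $V,y,m_2,\tau_2$. By (\ref{eq:core}),
\[
(x')^TBy=\sum_{i\in A\cap S}x_i(By)_i\ge m_1'\,\frac{d_tm_2}4
=d_{t+1}m_1'm_2 .
\]
Moreover $L\tau_1<\tau_1'\le\sqrt n$, and
\[
\frac{(\tau_1')^2|A|^{3/2}}{(m_1')^3}=\frac1{\tau_1'}
\le\frac{\sqrt n}{k_1}\le\frac{k_1^2\sqrt n}{s_1^3}.
\]
So (\ref{eq:inv1}) and (\ref{eq:inv2}) hold, and we have a state at time
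$t+1$.

\medskip
The product $\tau_1\tau_2$ starts at a value at least $1$, never exceeds
$n$, and grows by a factor greater than $n^{1/r}$ at each restriction.
The process therefore stops at some time $t<r$. At that time Proposition
\ref{prop:trace} applies with $\beta_a=L\tau_a$. Since $n_a\ge k_a$, we
have $\nu_a\le2n_a/k_a$. Using (\ref{eq:inv2}), we obtain
\[
d_t^6\le\frac{2^{15}\,n^{5/r}\Lambda^2}{(k_1k_2)^{3/2}}
\prod_{a=1}^2\frac{\tau_a^2\,n_a^{3/2}}{m_a^3}
\le\frac{2^{15}\,n^{5/r}\Lambda^2\;n\sqrt{k_1k_2}}{(s_1s_2)^3}.
\]
By the definition of $d_t$,
\[
\sigma^6\le2^{21}\,4^{6r}\Lambda^{14}\,n^{5/r}\;n\sqrt{k_1k_2}.
\]
Since $2^{21/6}<12$, this gives the third bound in (\ref{eq:main}).

Finally, a minimum is at most a weighted geometric mean, and
\[
\Big(\frac n{\sqrt{k_1k_2}}\Big)^{1/7}
\Big((n^2k_1k_2)^{1/12}\Big)^{6/7}=n^{2/7}.
\]
Taking $r=\lceil2/\epsilon\rceil$ proves the last assertion. \qed

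\medskip\noindent{\bf Remarks.}
\begin{enumerate}
\item The natural reduction to sparse PCA does not give Theorem
\ref{thm:main}. Let $k_1=k_2=k$. The largest $k$-sparse eigenvalue of
$BB^T$ is $\sigma_{k,n}(B)^2$, and
\[
\sigma_{k,k}(B)\le\sigma_{k,n}(B)\le\sqrt{\lceil n/k\rceil}\,
\sigma_{k,k}(B).
\]
So a ratio $\rho$ for sparse PCA yields a ratio of order
$\sqrt{\rho n/k}$ for (\ref{eq:ssv}). Even with $\rho=n^{1/4}$, the best
of this bound and the two truncation bounds is $n^{5/16}$ at
$k=n^{5/8}$, and $5/16>2/7$.

\item The lower bound mentioned in the introduction is the usual planted
clique argument; see \cite{KZ,THZ} for related reductions. For the
signed adjacency matrix of $G(n,1/2)$, Hoeffding's inequality and a net
argument give $\sigma_{k,k}=O(\sqrt{k\log n})$ with high probability. A
planted $k$-clique gives $\sigma_{k,k}\ge k-1$. A ratio
$n^{1/4-\epsilon}$ would thus detect cliques of size $n^{1/2-\epsilon}$.
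We leave open whether the exponent $1/4$ can be approached for arbitrary
matrices.

\item If $B$ is positive semidefinite, then
$x^TBy\le\max(x^TBx,\,y^TBy)$. The theorem therefore includes the
setting of \cite{CPR} as a special case.
\end{enumerate}

\section{Restricted Isometry and Orthogonality Constants}\label{sec:rip}

Let $\Phi$ be a real matrix with $n$ columns. Following Cand\`es and Tao
\cite{CanTao05}, define
\[
\delta_k=\max_x\big|\,\|\Phi x\|_2^2-1\big|,\qquad
\theta_{k,k'}=\max_{x,y}|\langle\Phi x,\Phi y\rangle| .
\]
Here $x$ ranges over $k$-sparse unit vectors and $y$ over $k'$-sparse
unit vectors whose support is disjoint from that of $x$. In the second
definition $k+k'\le n$.

\begin{thm}\label{thm:rip}
For every $\epsilon\in(0,1)$ there is a deterministic polynomial-time
algorithm which, given $\Phi$, $k$ and $k'$, computes numbers
$\hat\delta$ and $\hat\theta$ such that
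\[
\hat\delta\le\delta_k\le3C_\epsilon n^{2/7+\epsilon}\,\hat\delta,\qquad
\hat\theta\le\theta_{k,k'}\le4C_\epsilon n^{2/7+\epsilon}\,\hat\theta .
\]
\end{thm}

\pf{Theorem \ref{thm:rip}}
The constant $\delta_1$ can be read off from the column norms, so let
$k\ge2$. Put $B=\Phi^T\Phi-I$ and $h=\lfloor k/2\rfloor$. The constant
$\delta_k$ is the largest spectral norm of a principal $k\times k$
submatrix of $B$. Every $h\times h$ submatrix lies inside such a
submatrix. A $k$-sparse vector splits into at most three $h$-sparse
pieces with disjoint supports. Splitting both vectors and applying the
Cauchy--Schwarz inequality, as in Proposition \ref{prop:probe}, gives
\[
\delta_k\le\sigma_{k,k}(B)\le3\,\sigma_{h,h}(B)\le3\,\delta_k .
\]
Take $\hat\delta=v/3$, where $v$ is the value given by Theorem
\ref{thm:main} for $B$, with $v=0$ if $B=0$.

Now let $B'$ be $\Phi^T\Phi$ with its diagonal set to zero. Clearly
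$\theta_{k,k'}\le\sigma_{k,k'}(B')$. Let $x,y$ be $k$-sparse and
$k'$-sparse unit vectors, and let $R$ be a uniformly random subset of
$[n]$. Since $B'$ has zero diagonal,
\[
x^TB'y=4\,{\mathbb E}\,\langle\Phi x_R,\Phi y_{[n]\setminus R}\rangle
\le4\,\theta_{k,k'} .
\]
Hence $\sigma_{k,k'}(B')\le4\theta_{k,k'}$. Take $\hat\theta=v'/4$,
where $v'$ is the corresponding value for $B'$. \qed

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:leading}.}
Fix a position $t$ and a prefix, and let $\phi$ be as in
(\ref{eq:slice}). List its values as $\phi_1\ge\cdots\ge\phi_m\ge0$,
where $m=|\Omega_t|$, and put $\phi_{m+1}=0$. Let $A_h$ be the
corresponding leading set of size $h$. Summation by parts gives
\begin{eqnarray*}
\sum_{i\in S_t}\phi(i)&=&\sum_{h=1}^m(\phi_h-\phi_{h+1})\,|A_h\cap S_t|
\ \le\ \beta_t\sum_{h=1}^m(\phi_h-\phi_{h+1})\sqrt h\\
&=&\beta_t\sum_{h=1}^m\phi_h\big(\sqrt h-\sqrt{h-1}\big)
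\ \le\ \beta_t\sum_{h=1}^m\frac{\phi_h}{\sqrt h}
\ \le\ \beta_t\sqrt\Lambda\,\|\phi\|_2 .
\end{eqnarray*}
Observe that
$\|\phi\|_2=\|G(i_1,\dots,i_{t-1},\,\cdot\,,\dots,\,\cdot\,)\|_F$.
Define
\[
M_t=\sum_{i_1\in S_1}\cdots\sum_{i_t\in S_t}
\|G(i_1,\dots,i_t,\,\cdot\,,\dots,\,\cdot\,)\|_F,\qquad M_0=\|G\|_F .
\]
Summing the preceding inequality over all prefixes in
$S_1\times\cdots\times S_{t-1}$ shows that
$M_t\le\beta_t\sqrt\Lambda\,M_{t-1}$. Since $M_N$ is the sum to be
bounded, the proposition follows. \qed

\end{document}
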